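# From Graph to Hypergraph Diffusion: Invariance of Sub-Gaussian Smoothing Laws under Uniformly Positive Attention on Doubling Hypergraphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention on node–hyperedge incidences can produce negative mixing weights. Hypergraph neural diffusion therefore need not obey the maximum principle or the Harnack inequality, on which the node-level theory of graph diffusion rests. We show that it obeys the same smoothing laws nonetheless. We consider connected hypergraphs with bounded degrees, bounded hyperedge sizes and doubling volume. The attention is bounded away from zero, the step size is stable, and the attention may otherwise vary freely with depth. For every $\beta\ge2$, we prove that if one attention schedule satisfies a sub-Gaussian upper bound and a Hölder estimate with diffusion length $t^{1/\beta}$, then every schedule does. This happens exactly when a Poincaré inequality and a cutoff Sobolev inequality hold. In that case the negative mixing weight decays polynomially with depth, and the kernel becomes positive within the diffusion length. The constants are independent of the number of nodes. This extends the heat kernel stability theory of Barlow and Bass to diffusions that are not Markov chains, including those on fractal geometries. On finite hypergraphs satisfying the two inequalities, node-wise oversmoothing takes time of order $\mathrm{diam}^\beta$ under every such attention, and hypergraph reaction–diffusion cannot sustain a sharp class boundary with a small dissipation rate.

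## I. Introduction

Hypergraph neural networks (HGNNs) pass messages through groups of nodes. One recent family does so by a diffusion equation with a learned attention weight on each node–hyperedge incidence [2]. Zhou et al. [1] proved that this diffusion drives features exponentially toward a null mode. They then introduced Hypergraph Neural Reaction–Diffusion (HNRD), which keeps the remaining component at a positive norm. Their motivation is that hyperedges appear to mix more strongly and more globally than edges, and so may erase differences between nodes faster.

Their theorems do not decide whether this is so. They control one global norm, at a rate given by a spectral gap that tends to zero on large geometric hypergraphs. They do not say which nodes have been averaged together at a given depth, or whether attention on hyperedges can change the answer.

For graphs, heat kernel estimates settle such questions. After time $t$, a feature has been averaged over a ball of radius $t^{1/\beta}$. The exponent is $2$ on lattices and is larger on many geometries with bottlenecks at every scale. Barlow and Bass [12] proved that this law survives bounded changes of the edge weights. Their theory uses positivity of the mixing weights throughout, and incidence attention destroys positivity already on hyperedges of size three.

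We compare the two kinds of diffusion without using positivity. Throughout, degrees and hyperedge sizes are bounded, volume is doubling, attention is bounded below and the step size is stable. The contributions are as follows.

- We prove that a sub-Gaussian upper bound and a Hölder estimate hold together either for all attention schedules or for none, and we characterize the first case geometrically (Theorem 2). In particular, the pair holds for hypergraph diffusion exactly when it holds for a random walk on the clique expansion.
- In that case we show that the maximum principle returns at a polynomial rate in depth, together with a near-diagonal lower bound. The Harnack inequality can still fail at every large scale (Proposition 1).
- We identify the mechanism. On these hypergraphs, a solution viewed at a large scale puts no energy on hyperedges across which it jumps (Theorem 7).
- For finite hypergraphs of this kind, we determine the order of the node-wise oversmoothing time and bound the contrast between neighbors that HNRD can sustain (Theorems 10 and 11).

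## II. Related Work

### A. Oversmoothing in Graph and Hypergraph Neural Networks

Exponential collapse is known for graph convolution [3], graph attention [4], hypergraph convolution [5] and incidence-level diffusion [1]. These results describe convergence to a collapsed state, at rates that depend on the whole graph. Zhang et al. [6] argue that such global measures can miss the loss of information at realistic depths. Many fixed hypergraph Laplacians are Laplacians of clique or star expansions [7], so graph theory applies to them directly. With incidence attention, this reduction to positive edge weights is no longer available.

### B. Heat Kernel Estimates and Discrete Regularity

The regularity theory of De Giorgi, Nash and Moser [8] was characterized geometrically by Grigor'yan and Saloff-Coste [9], and on graphs by Delmotte [10]. For general $\beta$, Grigor'yan and Telcs [11] identified two-sided kernel bounds with a parabolic Harnack inequality. Barlow and Bass [12] characterized both by doubling, Poincaré and cutoff Sobolev inequalities. Time-dependent versions appear in [13], [14]. All of these concern evolutions that preserve positivity.

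The discrete De Giorgi theories of [15], [16] impose angle conditions on a mesh in order to obtain the needed signs. For lattice equations without a maximum principle, Ben-Artzi, Marahrens and Neukamm [17] use methods designed for systems instead. Theorem 2 requires neither a sign condition nor a Euclidean structure.

Several of our tools are borrowed. We use De Giorgi's iteration, Moser's logarithmic estimate and the compactness method of Avellaneda and Lin [18]. The stacked cutoffs follow Andres and Barlow [19], and exponential weights are used as in Davies' method [20]. Testing with a truncated difference goes back to work such as [21]. The converse adapts the use of Hölder cutoffs in [12] and the passage from weak to ordinary Poincaré inequalities in [22]. The main new step is Theorem 7.

## III. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected hypergraph, finite or countable. Let $d_v$ be the number of hyperedges containing $v$. Write $\rho$ for distance in the clique expansion, $B(x,r)=\{y:\rho(x,y)\le r\}$, and $\operatorname{vol}(x,r)=\sum_{y\in B(x,r)}d_y$. We always assume
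$$2\le|e|\le\Lambda,\qquad d_v\le\Lambda,\qquad \operatorname{vol}(x,2r)\le\Lambda\operatorname{vol}(x,r)\quad(r>0).\tag{1}$$
Put $\nu=\log_2\Lambda$ and fix $\beta\ge2$. For a node function $f$ and a node set $A$, define
$$[f]_e=\max_ef-\min_ef,\qquad |f|_e=\max_e|f|,\qquad \|f\|_A^2=\sum_{v\in A}d_vf(v)^2,$$
$$E_A(f)=\sum_{e\subset A}[f]_e^2,\qquad \operatorname{Var}_Af=\min_{a\in\mathbb R}\|f-a\|_A^2 .$$
We omit $A$ when $A=\mathcal V$. An *$r$-net* is a maximal set of nodes at mutual distances greater than $r$. By (1), the balls of radius $Kr$ around a net have overlap bounded in terms of $K$ and $\Lambda$.

### A. Hypergraph Neural Diffusion

The diffusion of [1], [2] is $\dot{\mathbf X}=-\mathbf G^\top\mathbf A_\theta(\mathbf X)\mathbf G\mathbf X$. Its Euler layer acts on each column $u$ of $\mathbf D_v^{-1/2}\mathbf X$ by
$$u(t+h,v)=u(t,v)-\frac h{d_v}\sum_{e\ni v}\big(\mathbf K_e(t)\,u(t)|_e\big)(v).\tag{2}$$
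Here $\mathbf K_e=\omega_e\mathbf C_e\operatorname{diag}(a_{e,v})_{v\in e}\mathbf C_e$, where $\mathbf C_e$ subtracts the mean on $e$, $\omega_e$ is the hyperedge weight and $a_{e,v}$ is the attention.

**Definition 1.** A *schedule* with constant $\lambda\ge2$ consists of a step $h\in(0,\lambda]$ and symmetric matrices $\mathbf K_e(t)$, $t\in h\mathbb N_0$, such that $\mathbf K_e\mathbf 1=0$ and, on $\mathbf 1^\perp$,
$$\lambda^{-1}\mathbf I\preceq\mathbf K_e\preceq\lambda\mathbf I,\qquad h\mathbf K_e\preceq(1-\lambda^{-1})\mathbf I .$$
A *solution* is a function satisfying (2) on a time interval.

Suppose that $a_{\min}\le a_{e,v}\le1$ and $0<h<1$, as in [1], and that $\omega_{\min}\le\omega_e\le1$. Then the attention computed along any trajectory is a schedule, with $\lambda$ depending only on $a_{\min}$, $\omega_{\min}$ and a lower bound for $1-h$.

The choice $\mathbf K_e=\mathbf C_e$, $h=1/2$ gives the *clique walk*. It rests with probability $1/2$, and otherwise picks an incident hyperedge and then one of its nodes uniformly.

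### B. Smoothing Laws and Geometric Inequalities

For $s\le t$, write the solution operator of a schedule as
$$P(t,s)f(x)=\sum_yp(t,x;s,y)f(y)d_y .$$
It preserves constants and total mass. Its adjoint is the product of the same layers in reverse order. Set $L=(1+t-s)^{1/\beta}$ and $\rho=\rho(x,y)$.

**Definition 2.** A schedule has one of the following properties if the stated bound holds for all $s\le t$, all nodes and all bounded $f$, with fixed positive constants and $\alpha\le1$.

- **(U)** $\displaystyle |p(t,x;s,y)|\le\frac C{\operatorname{vol}(x,L)}\exp\Big(-c\Big(\frac{\rho^\beta}{L^\beta+\rho}\Big)^{1/(\beta-1)}\Big)$.
- **(H)** $|P(t,s)f(x)-P(t,s)f(y)|\le C(\rho/L)^\alpha\|f\|_\infty$.
- **(M)** $\sum_y|p(t,x;s,y)|d_y\le1+CL^{-\gamma}$.
- **(L)** For each $A\ge1$, $p(t,x;s,y)\ge c_A/\operatorname{vol}(x,L)$ whenever $\rho\le AL$ and $L\ge L_A$.

The power inside the exponential in (U) is at least $\rho/(2L)$ when $\rho\ge L$. Hence (U) and (1) give, with smaller constants $c,c'$,
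$$|p|\le\frac{Ce^{-c\rho/L}}{\operatorname{vol}(x,L)},\qquad\sum_y|p|e^{c'\rho/L}d_y\le C,\qquad\sum_x|p|e^{c'\rho/L}d_x\le C.\tag{3}$$

**Definition 3.** The Poincaré and cutoff Sobolev inequalities with constant $\Gamma\ge3$ require the following for all $x$ and $r\ge1$.

- **(PI)** $\operatorname{Var}_{B(x,r)}f\le\Gamma r^\beta E_{B(x,\Gamma r)}(f)$ for all $f$.
- **(CS)** There is $\varphi:\mathcal V\to[0,1]$, equal to $1$ on $B(x,r)$ and to $0$ off $B(x,2r)$, such that for all $f$ and $\epsilon\in(0,1]$,
$$\sum_e|f|_e^2[\varphi]_e^2\le\epsilon E_{B(x,\Gamma r)}(f)+\Gamma\epsilon^{-\Gamma}r^{-\beta}\|f\|^2_{B(x,\Gamma r)} .$$

Condition (CS) is a form of the inequality in [12]. For $\beta=2$ it holds automatically, with Lipschitz cutoffs. Taking $f=1$, or taking the indicator of a node and optimizing $\epsilon$, gives
$$E(\varphi)\le Cr^{-\beta}\operatorname{vol}(x,r),\qquad[\varphi]_e\le Cr^{-\vartheta}\quad\text{for some }\vartheta>0.\tag{4}$$

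From now on, $c$ and $C$ depend only on $\Lambda,\lambda,\beta$ and the constants in the hypotheses being used. Subscripts indicate further dependence.

## IV. Invariance of the Smoothing Law

We first record what incidence attention can destroy.

**Proposition 1.** *Let $\mathcal V=\mathbb Z$, with hyperedges $\{i-1,i,i+1\}$ of weight one. Give the middle node of each hyperedge attention $6/7$ and each end node attention $1/14$. Then one layer can turn a nonnegative feature into one with negative entries, and $u(i)=4^i$ is a positive stationary solution.*

Appendix A contains the computation. This attention sums to one at every node, as required in [1], [2]. A maximum principle is among the properties announced in [2], but in its usual form it cannot hold for all such attention. The solution $4^i$ also rules out a scale-invariant Harnack inequality, although the clique walk satisfies one. Our main theorem shows that the smoothing law survives both failures.

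**Theorem 2.** *Assume (1) and let $\beta\ge2$. The following are equivalent.*

*(a) Some schedule satisfies (U) and (H).*

*(b) The hypergraph satisfies (PI) and (CS).*

*(c) Every schedule satisfies (U), (H), (M) and (L).*

*The equivalence is quantitative. The constant in (b) depends only on $\Lambda,\beta$ and the constants in (a), including that schedule's $\lambda$. The constants in (c) depend only on $\Lambda,\beta,\Gamma$ and the schedule's $\lambda$, and also on $A$ in (L).*

The proof is in Appendix G and uses Section V. On a finite hypergraph, the content of the theorem is the uniformity of its constants. They are also uniform as $h\to0$. By convergence of Euler's method, (c) therefore extends to continuous time on finite hypergraphs when $\mathbf K_e(t)$ is continuous.

Thus uniformly positive attention can neither remove a smoothing law from the clique expansion nor create one that the clique expansion lacks. Since $\sum_ypd_y=1$, property (M) says that the total negative mixing weight is $O(L^{-\gamma})$.

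**Corollary 3.** *Let $\mathcal G$ be infinite and satisfy (1). Suppose that for $k\ge\max(1,\rho)$ the $k$-step kernel of the clique walk is bounded above and below by expressions of the form*
$$c_1\operatorname{vol}(x,k^{1/\beta})^{-1}\exp\big(-c_2(\rho^\beta/k)^{1/(\beta-1)}\big).$$
*Then every schedule satisfies (U), (H), (M) and (L).*

Indeed, these bounds imply the parabolic Harnack inequality with time scale $r^\beta$ for the walk [11]. Moser's oscillation argument then gives (H), so (a) holds. The hypothesis is stable under rough isometries [23]. It covers, for example, bounded-degree clique expansions roughly isometric to $\mathbb Z^d$, with $\beta=2$, or to the Sierpiński gasket graph, with $\beta=\log5/\log2$ [24].

## V. Regularity without a Maximum Principle

### A. Layer Inequalities and Cutoffs

For a solution $u$, write $u^+=u(t+h)$, $j_e=\mathbf K_eu|_e$ and $y_e=u|_e-hj_e$. Let $u_e$ be the value of $u$ at a fixed node of $e$. Let $J_e$ be the interval with center $u_e$ and radius $C_0[u]_e$, where $C_0$ is chosen so that $J_e$ contains all entries of $u|_e$ and $y_e$.

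**Lemma 4.** *Let $\Phi_v\in C^1$ and $\Phi\in C^2$ be convex, and let $\eta\ge0$. Whenever the sums converge absolutely,*
$$\sum_vd_v\big(\Phi_v(u^+(v))-\Phi_v(u(v))\big)\le-h\sum_e\sum_{v\in e}j_e(v)\Phi_v'(y_e(v)),\tag{5}$$
$$\begin{aligned}\sum_vd_v\eta^2\big(\Phi(u^+)-\Phi(u)\big)\le-h\sum_e\Big\{&|\eta|_e^2\big(c\Phi''(u_e)-C\operatorname{osc}_{J_e}\Phi''\big)[u]_e^2\\&-C|\eta|_e[\eta]_e[u]_e\max_{J_e}|\Phi'|\Big\},\end{aligned}\tag{6}$$
$$\|\eta u^+\|^2-\|\eta u\|^2+ch\sum_e|\eta|_e^2[u]_e^2\le Ch\sum_e[\eta]_e^2|u|_e^2.\tag{7}$$

See Appendix B. The term $\operatorname{osc}_{J_e}\Phi''$ in (6) is the cost of losing positivity. It is small unless $u$ jumps across $e$.

**Lemma 5.** *Assume (CS).*

*(i) For $r\ge0$ and $w\ge C$, there is $\eta:\mathcal V\to[0,1]$, equal to $1$ on $B(x,r)$, such that every hyperedge meeting its support lies in $B(x,r+w)$ and, for all $f$ and $\epsilon>0$,*
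$$\sum_e|f|_e^2[\eta]_e^2\le\epsilon\sum_e|\eta|_e^2[f]_e^2+C_\epsilon w^{-\beta}\|f\|^2_{B(x,r+w)}.\tag{8}$$

*(ii) For each integer $w\ge1$, there is $\eta_0\asymp2^{-\rho(x,\cdot)/w}$ such that both $\eta=\eta_0$ and $\eta=1/\eta_0$ satisfy (8), with the last squared norm replaced by $\|\eta f\|^2$.*

For a fixed ball $B(x,R)$ we use rescaled notation:
$$B_r=B(x,rR),\qquad Df(e)=R^{\beta/2}[f]_e,\qquad\int f=\frac{\sum_vd_vf(v)}{\operatorname{vol}(x,R)} .$$
Functions of hyperedges are integrated with weight $1/\operatorname{vol}(x,R)$ per hyperedge. An integral over $B_r$ then includes the hyperedges contained in $B_r$.

**Lemma 6.** *(i) Assume (PI) and (CS). For $r\ge1$ and an $r$-net $(x_i)$, there is a nonnegative partition of unity $(\varphi_i)$ with $\operatorname{supp}\varphi_i\subset B(x_i,2r)$ and $\varphi_i\ge c$ on $B(x_i,r)$. Each $\varphi_i$ satisfies the inequality in (CS) with a larger $\Gamma$. With degree-weighted inner products, the operator $S_rf=\sum_i\varphi_i\langle\varphi_i,f\rangle/\langle\varphi_i,1\rangle$ satisfies $E(S_rf)\le CE(f)$ and*
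$$\|f-S_rf\|^2\le Cr^\beta E(f),\qquad|S_rf(y)|^2\le C\|f\|^2/\operatorname{vol}(y,r).\tag{9}$$

*(ii) Suppose that some operators $S_r$, $r\ge1$, satisfy (9) for finitely supported $f$. Put $q=2+2/\nu$. Then every $f$ supported in $B_1$ satisfies*
$$\int|f|^q\le C\Big(\int f^2\Big)^{q/2-1}\Big(\int f^2+\int(Df)^2\Big).\tag{10}$$

Both lemmas are proved in Appendix C.

### B. Large-Scale Behavior

Assume (PI) and (CS) in this subsection. Consider a sequence of hypergraphs, schedules, solutions $u$, base points $(t,x)$ and radii $R\to\infty$, all with the same $\Lambda,\lambda,\Gamma,\beta$. We suppress the sequence index.

Move $t$ to zero and measure time in units of $R^\beta$. Set
$$\kappa=h/R^\beta,\qquad\partial f=(f^+-f)/\kappa,\qquad\mathcal C_r=[-r^\beta,0)\times B_r,\qquad\iint=\kappa\sum_t\int .$$
Call the sequence *bounded* if $\iint_{\mathcal C_1}u^2$ is bounded.

**Theorem 7.** *For every bounded sequence, $r<1$ and $\delta>0$,*
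$$\iint_{\mathcal C_r}(Du)^2\,\mathbf 1_{\{[u]_e>\delta\}}\longrightarrow0 .$$

The proof is in Appendix D. An energy bound alone shows that jumps are rare, but allows them to carry all of the energy. The theorem uses the equation to exclude this. It needs neither higher integrability of gradients nor Lipschitz cutoffs, which is why it applies when $\beta>2$.

Put $\sigma=1/(4\Gamma)$ and $I^-=[-2^{-\beta},-4^{-\beta})$. Write $N_{p,r}(f)=\limsup(\iint_{\mathcal C_r}|f|^p)^{1/p}$.

**Lemma 8.** *Consider a bounded sequence.*

*(i) Let $\psi\ge0$ be convex, and affine near $+\infty$ and near $-\infty$. If $k>CN_{2,1}(\psi(u))$, then $(\psi(u)-k)_+\to0$ in $L^2(\mathcal C_{1/2})$.*

*(ii) Suppose that $\operatorname{dist}(u,[0,1])\to0$ in $L^2(\mathcal C_1)$ and $\iint_{I^-\times B_\sigma}u\ge\delta>0$. Then $(c_\delta-u)_+\to0$ in $L^2(\mathcal C_\sigma)$.*

*The constants $C$ and $c_\delta>0$ depend neither on the sequence nor on $\psi$.*

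Appendix E proves this lemma. We now return to the original units. Let $\bar u_r$ and $\operatorname{Exc}(r)$ be the degree-weighted mean and standard deviation of $u$ on $[t-r^\beta,t)\times B(x,r)$.

**Theorem 9.** *There are $\alpha\in(0,1]$ and $r_0$ such that every solution on $[t-R^\beta,t]$ satisfies*
$$|u(t,x)-\bar u_r|+\operatorname{Exc}(r)\le C(r/R)^\alpha\operatorname{Exc}(R),\qquad r_0\le r\le R.\tag{11}$$
*Let $M_R$ be the root mean square of $u$ on the cylinder of radius $R$. If $R\ge4r_0$ and $\rho(x,y)\le R/4$, then*
$$|u(t,x)|\le CM_R,\qquad|u(t,x)-u(t,y)|\le C\big(\rho(x,y)/R\big)^\alpha M_R.\tag{12}$$

Appendix F gives the proof. The estimate reaches individual nodes, although the argument behind it works only at large scales.

## VI. Consequences for Oversmoothing

In this section $\mathcal G$ is finite and satisfies (1), (PI) and (CS). Let $\Delta$ be its diameter, and write $\operatorname{osc}f=\max f-\min f$.

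**Theorem 10.** *For every schedule and every $f$,*
$$\operatorname{osc}P(t,s)f\le\tfrac12\operatorname{osc}f\qquad\text{if }t-s\ge C\Delta^\beta .$$
*There is a nonconstant $f$, independent of the schedule, such that $\operatorname{osc}P(t,s)f\ge\frac34\operatorname{osc}f$ if $1+t-s\le c\Delta^\beta$.*

The worst-case time needed to halve the range of the features is therefore of order $\Delta^\beta$, as it is for the clique walk.

We next consider HNRD in continuous time, with $\omega_e\in[\omega_{\min},1]$. Let $\mathbf Z\ne0$ be the component of $\mathbf X$ orthogonal to $\mathbf D_v^{1/2}\mathbf 1$, and let $\mathbf B=\mathbf G^\top\mathbf A_\theta(\mathbf X)\mathbf G$. The model of [1] gives
$$\dot{\mathbf Z}=-\mathbf B\mathbf Z+\big(R_\theta+\tanh(\tau-\|\mathbf Z\|_F^2)\big)\mathbf Z,\qquad R_\theta=\frac{\langle\mathbf Z,\mathbf B\mathbf Z\rangle_F}{\|\mathbf Z\|_F^2}.$$
Let $\mathbf U_v$ denote the rows of $\mathbf D_v^{-1/2}\mathbf Z$. Define the neighbor contrast by
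$$b(t)=\frac{\max_{\rho(x,y)=1}\|\mathbf U_x-\mathbf U_y\|_2}{\max_v\|\mathbf U_v\|_2}.$$

**Theorem 11.** *Every such trajectory satisfies*
$$\liminf_{t\to\infty}b(t)\le C\Big(\liminf_{t\to\infty}\frac1t\int_0^tR_\theta\,ds\Big)^{\alpha/\beta},$$
*where $C$ and $\alpha$ are independent of the number of nodes, the feature dimension and $\tau$.*

Both theorems are proved in Appendix H. Suppose that $\mathbf U$ is constant on each of two classes of comparable volume, and that only a small fraction of hyperedges meet both classes. Then $R_\theta$ is small while $b$ is of order one. Theorem 11 shows that HNRD cannot sustain this representation, even though it keeps $\|\mathbf Z\|_F$ positive.

## VII. Conclusion

On doubling hypergraphs of bounded degree and hyperedge size, sub-Gaussian decay with Hölder regularity is a property of the hypergraph and not of its uniformly positive attention. When it holds, negative mixing weights fade with depth, and oversmoothing follows the scaling of the clique expansion.

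The results have limits. The proof uses compactness, so it does not give explicit constants. The kernel describes the mixing weights along a trajectory, and not the Jacobian of a network with feature-dependent attention. We prove no lower bound far beyond the diffusion length. We also do not treat unbounded hyperedge sizes, or decide whether (U) is invariant without (H).

## Appendix A: Proof of Proposition 1

Direct multiplication gives
$$\mathbf K_e=\frac1{126}\begin{pmatrix}17&-25&8\\-25&50&-25\\8&-25&17\end{pmatrix}.$$
Since $d_i=3$, the layer is
$$u_i^+=u_i-\frac h{189}\big(4u_{i-2}-25u_{i-1}+42u_i-25u_{i+1}+4u_{i+2}\big).$$
It sends the indicator of node $0$ to a function that is negative at node $2$. For $u_i=4^i$, the bracket is $4^i(\frac14-\frac{25}4+42-100+64)=0$. ∎

## Appendix B: Proof of Lemma 4

Definition 1 gives
$$\sum_{v\in e}j_e(v)=0,\qquad\sum_{v\in e}|j_e(v)|\le C[u]_e,\qquad j_e\cdot y_e=u^\top\mathbf K_e(\mathbf I-h\mathbf K_e)u\ge c[u]_e^2.\tag{13}$$
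By (2), $u^+(v)$ is the mean of $y_e(v)$ over $e\ni v$. Jensen's inequality, followed by $\Phi_v(y)-\Phi_v(u)\le\Phi_v'(y)(y-u)$, proves (5).

For (6), take $\Phi_v=\eta(v)^2\Phi$. Replacing $\eta(v)^2$ by $|\eta|_e^2$ on $e$ costs at most $C|\eta|_e[\eta]_e[u]_e\max_{J_e}|\Phi'|$. Since $j_e$ has zero sum, expanding $\Phi'$ at $u_e$ gives
$$\sum_{v\in e}j_e(v)\Phi'(y_e(v))\ge\Phi''(u_e)\,j_e\cdot y_e-C[u]_e^2\operatorname{osc}_{J_e}\Phi''.$$
Now use (13). Taking $\Phi(s)=s^2$ and applying Young's inequality proves (7). ∎

## Appendix C: Proofs of Lemmas 5 and 6

**Lemma 5.** For integers $r\ge0$ and $w\ge1$, let $A=\{r\le\rho(x,\cdot)\le r+w\}$. We first construct $\varphi:\mathcal V\to[0,1]$, equal to $1$ on $B(x,r)$ and to $0$ where $\rho(x,\cdot)\ge r+w$, such that
$$\sum_e|f|_e^2[\varphi]_e^2\le\epsilon E_A(f)+C_\epsilon w^{-\beta}\|f\|_A^2.\tag{14}$$
If $w\le20\Gamma$, the indicator of $B(x,r)$ works. Otherwise put $s=w/(10\Gamma)$. Take an $s$-net of $B(x,r+w/2)$, and let $\varphi$ be the maximum of the (CS) cutoffs of radius $s$ at its points.

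A hyperedge with $[\varphi]_e\ne0$ leaves $B(x,r+w/2)$. Hence every net point $z$ whose cutoff is nonzero on it has $B(z,\Gamma s)\subset A$. Summing (CS) over these points proves (14), by bounded overlap.

Now take integer radii $r_0<r_1<\cdots$, with shells $A_i$, widths $w_i=r_{i+1}-r_i$ and cutoffs $\varphi_i$. Put $\eta=\sum_{i\ge0}2^{-i-1}\varphi_i$. On $A_i$ we have $\eta=2^{-i-1}(1+\varphi_i)$. Every hyperedge on which $\eta$ varies lies in one shell, and there
$$[\eta^{\pm1}]_e\le|\eta^{\pm1}|_e[\varphi_i]_e .$$
For $r_i=iw$, multiplying (14) by $4^{\mp i}$ and summing proves (ii).

For (i), take $r_0=\lceil r\rceil$, $w_i=\lceil w/(4(i+1)^2)\rceil$ and $m=\lceil\beta\log_2w\rceil$. Then $r_m\le r+w$ for large $w$. Replace $\eta$ by $(\eta-2^{-m})_+/(1-2^{-m})$. On the shells $i\le m-2$ it is still comparable to $2^{-i}$, and $4^{-i}w_i^{-\beta}\le Cw^{-\beta}$. The last shell contributes at most $C4^{-m}\|f\|_{A_{m-1}}^2$. Summing proves (8). ∎

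**Lemma 6.** (i) Let $\psi_i$ be the (CS) cutoff of $B(x_i,r)$, and set $\varphi_i=\psi_i/\sum_k\psi_k$. The denominator lies in $[1,C]$, and
$$[\varphi_i]_e\le C\sum_{k:\,\rho(x_i,x_k)\le5r}[\psi_k]_e .$$
This proves the claims about $\varphi_i$. Cauchy–Schwarz and doubling give the second bound in (9).

Write $S_rf=\sum_ia_i\varphi_i$, and let $m_k$ be the mean of $f$ on $B(x_k,6r)$. Boundedly many $\varphi_i$ are nonzero on $B(x_k,r+1)$, and for these
$$|a_i-m_k|^2\le C\operatorname{Var}_{B(x_k,6r)}f/\operatorname{vol}(x_k,r).$$
Use $S_rf-m_k=\sum_i(a_i-m_k)\varphi_i$ on this ball, apply (4) and (PI), and sum over $k$. This proves the other two bounds.

(ii) Normalize $\int f^2=1$ and put $S_r=\mathbf I$ for $r<1$. For $0<s\le1$, doubling gives $|S_{sR}f|\le C_1s^{-\nu/2}$ on $B_1$. At the level $a=2C_1s^{-\nu/2}$, the first bound in (9) and $\beta\ge2$ yield
$$\int\mathbf 1_{\{|f|>a\}}\le Ca^{-2}s^\beta\int(Df)^2\le Ca^{-2-4/\nu}\int(Df)^2 .$$
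For $a\le2C_1$, use the bound $a^{-2}$ instead. Integration against $qa^{q-1}\,da$ proves (10). ∎

## Appendix D: Proof of Theorem 7

A *time cutoff* is a nondecreasing Lipschitz function $\chi$ with values in $[0,1]$ that vanishes near the initial time. For $Y\ge0$, summation by parts gives
$$\kappa\sum_{t<t_2}\chi\,\partial Y\ge\chi(t_2-\kappa)Y(t_2)-\operatorname{Lip}(\chi)\,\kappa\sum_{t<t_2}Y .$$
Together with (7) and (8), this shows that for $r<1$ and $R\ge C_r$,
$$\sup_{-r^\beta\le t\le0}\int_{B_r}u^2+\iint_{\mathcal C_r}(Du)^2\le C_r\iint_{\mathcal C_1}u^2.\tag{15}$$

Call a sequence of node functions $\varphi$ *tame* if for every $\epsilon'>0$ there is $C_{\epsilon'}$, uniform along the sequence, such that
$$\int|f|_e^2(D\varphi)^2\le\epsilon'\int(Df)^2+C_{\epsilon'}\int f^2\qquad\text{for all }f.\tag{16}$$
The cutoffs of Lemma 5(i) between two fixed rescaled radii are tame. So are the functions of Lemma 6 at scale $R/i$, for fixed $i$. Testing (16) with the indicator of a node shows that $\max_e[\varphi]_e\to0$.

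In this proof, constants may also depend on $r$ and on the bound for the sequence. It suffices to show that every subsequence has a further subsequence with the required limit.

**Step 1: two smoothings that are close in energy.** Fix $r<r_1<r_2<1$. Let $\eta$ be a cutoff between $B_r$ and $B_{r_1}$, and let $\zeta$ be one between $B_{r_1}$ and $B_{r_2}$. Put $U=\zeta u$, and work on the time interval $[-r_1^\beta,0]$.

Let $\|f\|_+$ be the Hilbert norm obtained from $\int f^2+\int(Df)^2$ by replacing $[f]_e^2$ with the comparable quadratic form $f^\top\mathbf C_ef$. Let $\|\cdot\|_-$ be its dual with respect to $\int$, and set
$$\mathcal N(f)^2=\kappa\sum_{t<0}\big(\|f\|_+^2+\|\partial f\|_-^2\big).$$
By (2), (13) and (16),
$$\Big|\int f\,\partial U\Big|\le C\Big(\int_{B_{r_2}}(Du)^2\Big)^{1/2}\|f\|_+ .$$
Hence (8) and (15) give $\mathcal N(U)\le C$. The operators $S_{R/i}$ are self-adjoint $L^2$ contractions and are uniformly bounded for $\|\cdot\|_+$. By duality they are uniformly bounded for $\|\cdot\|_-$, so $\mathcal N(S_{R/i}U)\le C$.

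Pass to a subsequence on which all $\mathcal N$-inner products of the functions $S_{R/i}U$, $i\ge1$, converge. Their limits form the Gram matrix of a bounded sequence in a Hilbert space. By Mazur's theorem, a weak cluster point of that sequence lies in the closed convex hull of every tail.

Fix $\epsilon\in(0,1/2)$, and approximate this cluster point within $\epsilon/2$ by finite convex combinations. We obtain a convex combination $W$ of the $S_{R/i}U$ and, for every $l$, a convex combination $W'$ using only $i\ge l$. Their coefficients are fixed along the sequence, and $W$ does not depend on $l$. With $g=U-W'$, (9) gives
$$\limsup\mathcal N(W-W')\le\epsilon,\qquad\mathcal N(g)\le C,\qquad\iint g^2\le Cl^{-\beta}.\tag{17}$$

By (15) and the formula for $S_r$, $W$ is a sum of at most $C_\epsilon$ terms $a_i(t)\varphi_i$. Here the $\varphi_i$ are tame, $|a_i|\le C_\epsilon$ and $|\partial a_i|\le C_\epsilon\|\partial U\|_-$. In particular $\iint(\partial W)^2\le C_\epsilon$. The same holds for $W'$ with constants $C_{\epsilon,l}$, so $\max_{t,e}[W']_e\to0$.

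For the rest of this proof, $o(1)$ tends to zero on taking first the upper limit along the sequence and then $l\to\infty$, with $\epsilon$ and $\delta$ fixed.

**Step 2: a level with little energy.** Consider only hyperedges meeting the support of $\eta$. On them $g=u-W'$. Put
$$z_e=y_e-W'|_e,\qquad m_e=\max_{v\in e}|z_e(v)|,\qquad b_e=[u]_e+[W']_e .$$
Then $\iint R^\beta b_e^2\le C$ and $m_e\le|g|_e+C[u]_e$. For every tame $\varphi$ independent of $l$, (16) and (17) imply
$$\iint m_e^2(D\varphi)^2\le2\iint|g|_e^2(D\varphi)^2+C\max_e[\varphi]_e^2=o(1).\tag{18}$$

By (13), $[y_e]_e\ge c[u]_e$. Far enough along the sequence, $[u]_e>\delta$ therefore implies $m_e>c_1\delta$.

The sets $\{k<m_e\le k/\epsilon\}$ are disjoint for $k=c_1\delta\epsilon^i$, $1\le i\le\lceil1/\epsilon\rceil$. For one of these levels, which may vary along the sequence,
$$\iint R^\beta b_e^2\,\mathbf 1_{\{k<m_e\le k/\epsilon\}}\le C\epsilon.\tag{19}$$
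Let $\mathcal A=\{m_e>k/\epsilon\}$. It contains every jump larger than $\delta$, and $\mathbf 1_{\mathcal A}\le C_{\epsilon,\delta}m_e^2$. Applying (18) to the terms of $W$ gives $\iint_{\mathcal A}(DW)^2=o(1)$. Hence (17) gives
$$\Big(\iint_{\mathcal A}(DW')^2\Big)^{1/2}\le C\epsilon+o(1).\tag{20}$$

**Step 3: testing the equation.** Let $G(s)=\operatorname{sign}(s)(|s|-k)_+$ and $\Psi=G^2/2$. Apply (5) with $\Phi_v(s)=\eta(v)^2\Psi(s-W'(t,v))$, and use convexity of $\Psi$ for the time increment of $W'$. This gives
$$R^\beta\int\sum_{v\in e}j_e(v)\eta(v)^2G(z_e(v))\le-\partial\int\eta^2\Psi(g)-\int\eta^2G(g^+)\,\partial W' .$$
Sum against a time cutoff $\chi$ equal to $1$ on $[-r^\beta,0]$. The first term on the right contributes at most $C\iint g^2=o(1)$.

In the second term, replacing $g^+$ by $g$ costs $o(1)$. Indeed, (2) and (15) give $\iint(g^+-g)^2\le CR^{-\beta}$, while $\iint(\partial W')^2\le C_{\epsilon,l}$. Since $\|\eta^2G(g)\|_+\le C\|g\|_+$, what remains is at most
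$$\Big(\iint g^2\iint(\partial W)^2\Big)^{1/2}+C\mathcal N(g)\,\mathcal N(W-W')\le C\epsilon+o(1).$$
On the left, replacing $\eta(v)^2$ by $|\eta|_e^2$ costs at most $C\iint m_e\,D\eta\,Du$, which is $o(1)$ by (18). Therefore
$$\iint\chi|\eta|_e^2R^\beta\,j_e\cdot G(z_e)\le C\epsilon+o(1).\tag{21}$$

**Step 4: the three ranges.** If $m_e\le k$, then $G(z_e)=0$. If $k<m_e\le k/\epsilon$, then $|j_e\cdot G(z_e)|\le Cb_e^2$, and (19) applies.

On $\mathcal A$, consider $z_e-G(z_e)$, which is $z_e$ clipped to $[-k,k]$. Either it is constant on $e$, or $[z_e]_e\ge k/(2\epsilon)$. In both cases its oscillation is at most $4\epsilon[z_e]_e\le C\epsilon b_e$. By (13),
$$j_e\cdot G(z_e)\ge c[u]_e^2-C[u]_e[W']_e-C\epsilon b_e^2\qquad\text{on }\mathcal A .$$
Substituting into (21) and using (20) gives
$$\iint_{\mathcal A}\chi|\eta|_e^2(Du)^2\le C\epsilon+o(1).$$
The left side dominates the integral in the theorem, which depends on neither $l$ nor $\epsilon$. Let $l\to\infty$ and then $\epsilon\to0$. ∎

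## Appendix E: Proof of Lemma 8

Here $o(1)$ tends to zero along the sequence. Let $\Phi$ be convex with $\Phi''$ bounded and uniformly continuous. Let $\eta$ be a cutoff from Lemma 5(i) with outer ball $B_r$, $r<1$. On $[-r^\beta,0)$, inequality (6) becomes
$$\partial\int\eta^2\Phi(u)+c\int|\eta|_e^2\Phi''(u_e)(Du)^2\le C\int|\eta|_e\,D\eta\,|\Phi'(u_e)|\,Du+\operatorname{err}(t),\tag{22}$$
where $\kappa\sum_t|\operatorname{err}(t)|\to0$. Indeed, the oscillation term is controlled by uniform continuity where $[u]_e$ is small, and by Theorem 7 elsewhere. Replacing $\max_{J_e}|\Phi'|$ by $|\Phi'(u_e)|$ costs at most $C_\Phi\max_e[\eta]_e\iint_{\mathcal C_r}(Du)^2\to0$.

Also, if $\psi'$ is bounded and Lipschitz, then
$$D\psi(u)\le|\psi'(u_e)|\,Du+C_\psi\min(1,[u]_e)\,Du.\tag{23}$$
The last term tends to zero in $L^2(\mathcal C_r)$ by Theorem 7.

**(i)** First let $\psi$ be smooth, and take $\Phi=\psi^2$. Then $\Phi''\ge2\psi'^2$ and $|\Phi'|=2\psi|\psi'|$. For $1/2\le r'<r\le1$, choose $\eta$ between $B_{r'}$ and $B_{(r+r')/2}$.

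Apply Young's inequality in (22), use (23), and absorb $\int\psi(u_e)^2(D\eta)^2$ by (8). After a time cutoff, the function $f=\eta\psi(u)$ satisfies, on $[-r'^\beta,0]$,
$$\sup_t\int f^2+\iint(Df)^2\le C(r-r')^{-\beta}\iint_{\mathcal C_r}\psi(u)^2+o(1).$$
Inequality (10) now gives
$$N_{q,r'}(\psi(u))\le C(r-r')^{-\beta/2}N_{2,r}(\psi(u)).$$
The constant is independent of $\psi$. Mollification approximates every permitted $\psi$ uniformly, so the estimate holds for all of them.

Set $k_i=k(1-2^{-i})$, $r_i=\frac12+2^{-i-1}$ and $A_i=N_{2,r_i}((\psi(u)-k_i)_+)/k$. Since
$$(\psi-k_{i+1})_+^2\le(k_{i+1}-k_i)^{2-q}(\psi-k_i)_+^q,$$
we obtain $A_{i+1}\le C^{i+1}A_i^{q/2}$. As $q>2$, this forces $A_i\to0$ when $A_0$ is below a fixed constant. This proves (i).

**(ii)** For $\ell>1$, put $a=1/(e^\ell-1)$ and
$$\Phi(s)=\log\frac{1+a}{s+a},\qquad -a/2\le s\le2 .$$
On this interval $\Phi''=\Phi'^2$, and $\Phi(0)=\ell$, $\Phi(1)=0$. Extend $\Phi$ to a nonincreasing convex $C^2$ function with $\Phi\ge-2$ and $\Phi''$ compactly supported. Let $F$ be $\Phi(u)$ clipped to $[0,\ell]$. Then $F-\Phi(u)\to0$ in $L^2(\mathcal C_1)$.

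Where $u_e\in[-a/2,2]$, Young's inequality absorbs the cross term in (22), at the cost $C\int(D\eta)^2\le C$. Elsewhere $|\Phi'(u_e)|\le C_\ell\operatorname{dist}(u_e,[0,1])$. That part of the cross term is $o(1)$ after summation in time, by (8) and (15). On those hyperedges $F$ is also constant unless $[u]_e>a/2$.

Using (23) and Theorem 7, we obtain, uniformly for $t_1\in I^-$ and $-4^{-\beta}\le t_2\le0$,
$$\int\eta^2\Phi(u(t_2))+c\iint_{t_1\le t<t_2}|\eta|_e^2(DF)^2\le\int\eta^2\Phi(u(t_1))+C+o(1).\tag{24}$$
Convexity gives $\Phi(s)\le\ell(1-s)+C_\ell\operatorname{dist}(s,[0,1])$. We average (24) over $t_1\in I^-$ for two choices of $\eta$.

First take $\eta$ between $B_{1/2}$ and $B_{3/4}$, and $t_2=0$. Then
$$\iint_{[-4^{-\beta},0)\times B_{1/2}}(DF)^2\le C\ell+o(1).$$
Next take $\eta$ between $B_\sigma$ and $B_{2\sigma}$. Then the $\eta^2$-weighted mean of $\Phi(u(t_2))$ is at most $\ell(1-\delta)+C+o(1)$.

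Since $2\sigma\Gamma=1/2$, (PI) controls the deviation of $F$ from its weighted mean on $B_{2\sigma}$ by its energy on $B_{1/2}$. Therefore
$$N_{2,2\sigma}\big((\Phi(u)-\ell(1-\delta)-C)_+\big)\le C\sqrt\ell .$$
Apply (i) at radius $2\sigma R$. If $\ell$ is large in terms of $\delta$, it gives $(\Phi(u)-\ell+1)_+\to0$ in $L^2(\mathcal C_\sigma)$. Define $c_\delta\in(0,1)$ by $\Phi(c_\delta)=\ell-1$. Since $\Phi'\le-1/2$ on $(-\infty,1]$, the conclusion follows. ∎

## Appendix F: Proof of Theorem 9

We claim that there are $\theta_0\in(0,1/2]$ and $R_0$ such that
$$\operatorname{Exc}(\theta_0R)\le\tfrac12\operatorname{Exc}(R)\qquad(R\ge R_0).\tag{25}$$
Consider any sequence with $R\to\infty$, normalized by $\bar u_R=0$ and $\operatorname{Exc}(R)=1$. Lemma 8(i) with $\psi(s)=|s|$ gives $\operatorname{dist}(u,[-C,C])\to0$ in $L^2(\mathcal C_{1/2})$.

Suppose that $\operatorname{dist}(u,[a,b])\to0$ in $L^2(\mathcal C_r)$. The solutions $(u-a)/(b-a)$ and $(b-u)/(b-a)$ sum to one. Along a subsequence, one of them therefore satisfies the hypotheses of Lemma 8(ii) at radius $rR$, with a fixed $\delta$. On $\mathcal C_{\sigma r}$, the interval $[a,b]$ can then be shortened by the factor $1-c_\delta$.

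After a fixed number of repetitions, the interval has length at most $1/4$ on a cylinder $\mathcal C_{\theta_0}$, where $\theta_0$ does not depend on the sequence. Thus $\operatorname{Exc}(\theta_0R)\le1/4+o(1)$ along a subsequence. No sequence of counterexamples to (25) can exist, which proves the claim.

Choose $r_0$ so that (15), with $r=1/2$, holds for all radii $R\ge r_0$. Enlarge $R_0$ to be at least $r_0/\theta_0$. Balls of radius $R_0$ have bounded volume, so (15) gives
$$|u(t,x)-\bar u_r|\le C\operatorname{Exc}(r)\qquad(r_0\le r\le R_0).$$
Iterate (25) down to this range. By doubling, $|\bar u_{\theta_0r}-\bar u_r|\le C\operatorname{Exc}(r)$ at each step. Summing the geometric series proves (11), with $\alpha=\log2/\log(1/\theta_0)$.

The case $r=R$ gives the first bound in (12), for every radius at least $r_0$. For $x\ne y$, put $r=\rho(x,y)+r_0$. Apply that bound to $u-\bar u_{2r}$ on the cylinders of radius $r$ at $x$ and at $y$. This gives $|u(t,x)-u(t,y)|\le C\operatorname{Exc}(2r)$, and (11) completes the proof. ∎

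## Appendix G: Proof of Theorem 2

The clique walk is a schedule, so (c) implies (a).

### A. Condition (b) Implies Condition (c)

**Property (U).** Let $\eta_0$ be the weight of Lemma 5(ii), centered at $y$ and of width $w$. For $\eta=\eta_0^{\pm1}$ and finitely supported data, (7) gives
$$\|\eta u^+\|^2\le(1+Chw^{-\beta})\|\eta u\|^2 .$$
The weight varies by a factor of at most $C2^{L/w}$ on $B(x,L)$. Hence (12) gives
$$\eta(x)|P(t,s)f(x)|\le C\operatorname{vol}(x,L)^{-1/2}e^{C(L/w)^\beta}\|\eta f\| .$$
For bounded $L$, this follows directly from the weighted $L^2$ bound.

Split $[s,t]$ at a layer nearest its midpoint. Apply the last estimate with $1/\eta_0$ to the second half, and with $\eta_0$ to the adjoint of the first half. Duality and Cauchy–Schwarz yield
$$|p(t,x;s,y)|\le\frac{C\exp\big(-c\rho/w+C(L/w)^\beta\big)}{\sqrt{\operatorname{vol}(x,L)\operatorname{vol}(y,L)}} .$$
For $\rho\ge1$, take $w=\lceil C_1(1+L^\beta/\rho)^{1/(\beta-1)}\rceil$ with $C_1$ large. For $\rho=0$, take $w=\lceil L\rceil$. The ratio of the two volumes is at most $C(1+\rho/L)^\nu$, which the exponential absorbs. This proves (U).

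**Property (H).** By (3), $\|P(t',s)f\|_\infty\le C\|f\|_\infty$ for all $t'\ge s$. Apply (12) with $R=(t-s)^{1/\beta}$. If $R<4r_0$ or $\rho>R/4$, the uniform bound already gives (H).

**Property (M).** By (3), we may assume that $L$ is large. Let $|f|\le1$ and $r=L^{1/2}$.

The function $k(y)=p(t,x;s,y)$ is a time slice of a solution for the reversed schedule. Applying (12) at radius $L/2$, together with (3), gives
$$|k(y)-k(y')|\le CL^{-\alpha/2}e^{-c\rho(x,y)/L}/\operatorname{vol}(x,L)\qquad(\rho(y,y')\le4r).$$
The operator $S_r$ is self-adjoint and averages over distances at most $4r$. Therefore
$$|P(t,s)(f-S_rf)(x)|\le\sum_y|k-S_rk|(y)\,d_y\le CL^{-\alpha/2}.\tag{26}$$

Let $u(t')=P(t',s)S_rf$ and $L'=(1+t'-s)^{1/\beta}$. Initially $|u|\le1$, and $[u]_e\le Cr^{-\vartheta}$ by (4). The first moment bound from (3), together with (H), gives at all later times
$$[u(t')]_e\le C\min\big(L'r^{-\vartheta},L'^{-\alpha}\big)\le Cr^{-\alpha\vartheta/2}=:\delta .$$

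Take $\Phi(z)=e^{c_1(z-1)/\delta}$, with $c_1$ so small that the positive term in (6) absorbs the oscillation term. Let $\eta$ be the decaying weight of Lemma 5(ii), centered at $x$ and of width $\lceil L\rceil$. All sums converge because $u$ is bounded. With $F=\sqrt{\Phi(u)}$, Young's inequality and Lemma 5 give
$$\|\eta F^+\|^2-\|\eta F\|^2\le-h\sum_e\big(c|\eta|_e^2[F]_e^2-C[\eta]_e^2|F|_e^2\big)\le ChL^{-\beta}\|\eta F\|^2 .$$
Thus $\Phi(u(t,x))\le C\|\eta\|^2\le CL^\nu$, and $u(t,x)\le1+C\delta\log L$. Combining this with (26) and taking the supremum over $f$ proves (M).

**Property (L).** Consider any sequence with $L\to\infty$ and $\rho(x,y)\le AL$. By (3), there is $M=M(A)\ge1$ such that
$$\sum_{z\in B(x,ML)}p(t',z;s,y)d_z\ge\tfrac12\qquad(s\le t'\le t).$$
Put $R=ML/\sigma$ and $a=4(M/\sigma)^\beta$. Replacing $(h,\mathbf K_e)$ by $(ah,\mathbf K_e/a)$ leaves the layers unchanged. It replaces $\lambda$ by $a\lambda$ and does not affect $\sigma$. The cylinder $\mathcal C_1$ for this schedule corresponds to the last $L^\beta/4$ units of the original time.

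Let $u=c_2\operatorname{vol}(x,L)\,p(\cdot,\cdot;s,y)$, with $c_2=c_2(A)$ chosen so that $|u|\le1$ on $\mathcal C_1$. Property (M) for the reversed schedule shows that its negative part tends to zero in $L^1(\mathcal C_1)$, and hence in $L^2(\mathcal C_1)$. Its integral over $I^-\times B_\sigma$ is bounded below.

Lemma 8(ii) gives $(c_3-u)_+\to0$ in $L^2(\mathcal C_\sigma)$, with $c_3=c_3(A)>0$. Applying (11) at a small fixed fraction of $R$ yields $\liminf u(t,x)\ge c_3/2$. The constants do not depend on the sequence, so (L) follows.

### B. Condition (a) Implies Condition (b)

Fix a schedule satisfying (U) and (H).

**Step 1: a cutoff.** We construct $\varphi$ with the support properties in (CS) and
$$\sum_e|f|_e^2[\varphi]_e^2\le CE_{B(x,2r)}(f)+Cr^{-\beta}\|f\|^2_{B(x,2r)}.\tag{27}$$
For bounded $r$, the indicator of $B(x,r)$ satisfies both (27) and (CS).

For large $r$, let $u(t)=P(t,0)\mathbf 1_{B(x,3r/2)}$. By (3), there is a layer time $T\asymp r^\beta$ such that $u\ge3/4$ on $B(x,r)$ and $u\le1/8$ off $B(x,2r)$, for $t\le2T$. Let $\varphi$ be the average over $T\le t<2T$ of $4u-2$ clipped to $[0,1]$. Then
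$$[\varphi]_e^2\le\frac{16h}T\sum_{T\le t<2T}[u]_e^2\,\mathbf 1_{\{\max_eu>1/2\}}.\tag{28}$$

By (H), $[u]_e\le\delta:=Cr^{-\alpha}$ for $t\ge T$. Apply (6) with $\eta=|f|$ and $\Phi(z)=(z-1/4)_+^k$, where $k\ge\max(3,\beta/\alpha)$. Only hyperedges contained in $B(x,2r)$ contribute.

Fix a large constant $M$. If $u_e\ge1/4+M\delta$, the oscillation term is absorbed, and $\max_{J_e}|\Phi'|\le C\sqrt{\Phi''(u_e)}$ because $u$ is bounded. The expression in braces in (6) is then at least
$$c|f|_e^2\Phi''(u_e)[u]_e^2-C[f]_e^2 .$$
On the remaining hyperedges it is at least $-C\delta^k|f|_e^2\ge-Cr^{-\beta}|f|_e^2$. Also $\Phi''(u_e)\ge c$ whenever $\max_eu>1/2$. Summing in time and using (28) proves (27).

**Step 2: property (CS).** Let $1\le s\le r$. By (H), $u(t)$ has modulus of continuity $C(\rho/r)^\alpha$ for $t\ge T$. Propagating this bound with (3) shows that $u$ oscillates by at most $C(s/r)^\alpha$ on every cylinder of radius $5s$ and duration $O(s^\beta)$ after time $T$.

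Let $\psi$ be the cutoff of $B(y,2s)$ from Step 1. Cover $[T,2T)$ by $O(T/s^\beta)$ blocks of duration comparable to $s^\beta$. On each block, subtract from $u$ one of its values on the corresponding cylinder, and apply (7) with $\eta=|f|\psi$. Bounding $E(\eta)$ by (27) and using (28) gives
$$\sum_{e\cap B(y,s)\ne\emptyset}|f|_e^2[\varphi]_e^2\le C(s/r)^{2\alpha}\big(E_{B(y,5s)}(f)+s^{-\beta}\|f\|^2_{B(y,5s)}\big).$$
Sum over an $s$-net of $B(x,2r)$, and take $s=c\epsilon^{1/(2\alpha)}r$. If this value is below one, the trivial bound $C\|f\|^2_{B(x,3r)}$ suffices. This proves (CS), so Lemma 5 is now available.

**Step 3: a displacement bound.** Let $f$ be finitely supported, $u=P(t,0)f$ and $g=u-f$. Let $\eta$ be either $1$ or a decaying weight from Lemma 5(ii) of width $w\ge L$.

Apply (5) with $\Phi_v(z)=\eta(v)^2(z-f(v))^2$. Use (13), the bound $[\eta]_e[u]_e\le2[\eta]_e|g|_e+|\eta|_e[f]_e$, and Young's inequality. This gives
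$$\|\eta g^+\|^2-\|\eta g\|^2\le h\sum_e\big(-c|\eta|_e^2[g]_e^2+C|\eta|_e^2[f]_e^2+C[\eta]_e^2|g|_e^2\big).$$
Lemma 5(ii) and iteration from $g(0)=0$ yield
$$\|\eta(P(t,0)f-f)\|^2\le CL^\beta\sum_e|\eta|_e^2[f]_e^2.\tag{29}$$
By (3) and the case $\eta=1$, the operators $P(t,0)$ with $L\asymp r$ satisfy (9). Hence (10) holds.

**Step 4: property (PI).** We first show that for every $\epsilon>0$ there are $K$ and $C_\epsilon$ with
$$\operatorname{Var}_{B(x,r)}f\le C_\epsilon r^\beta E_{B(x,Kr)}(f)+\epsilon\operatorname{Var}_{B(x,3r)}f.\tag{30}$$
Write $B=B(x,r)$. Subtract the mean on $B(x,3r)$, and normalize so that
$$r^\beta E_{B(x,3r)}(f)+\|f\|^2_{B(x,3r)}=\operatorname{vol}(x,r).$$
Let $f_M$ be $f$ clipped to $[-M,M]$. Applying (10) to $\varphi f$ and using (27) gives
$$\|f-f_M\|_B^2\le CM^{2-q}\operatorname{vol}(x,r).$$

Let $\zeta$ be the cutoff of $B(x,Kr/3)$, and put $g=\zeta f_M$. Choose $P=P(t,0)$ with $L\asymp Ar$, where $A\ge1$. By (H),
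$$\operatorname{Var}_B(Pg)\le CM^2A^{-2\alpha}\operatorname{vol}(x,r).$$
The function $\zeta$ varies only at distance comparable to $Kr$ from $x$. Thus (4) and (29), with the weight centered at $x$ and $w=\lceil L\rceil$, give
$$\|Pg-g\|_B^2\le CA^\beta r^\beta E_{B(x,Kr)}(f)+CM^2A^\beta K^\nu e^{-cK/A}\operatorname{vol}(x,r).$$
Since $g=f_M$ on $B$, choosing $M$, then $A$, and then $K$ large proves (30).

For $r\ge8$, cover $B(x,3r)$ by boundedly many balls of radius $r/2$ centered in it. Join each center to $x$ along a geodesic in boundedly many steps of length at most $r/4$. Consecutive balls of radius $r/2$ share a ball of radius $r/4$, so comparing their means gives
$$\operatorname{Var}_{B(x,3r)}f\le C_1\max_{z\in B(x,3r)}\operatorname{Var}_{B(z,r/2)}f .$$
Take $\epsilon=1/C_1$ in (30). For some $z\in B(x,3r)$,
$$\operatorname{Var}_{B(x,r)}f\le Cr^\beta E_{B(x,Kr)}(f)+\operatorname{Var}_{B(z,r/2)}f .$$
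Iterate until the radius is below $8$. All centers stay in $B(x,6r)$, and the energy coefficients form a geometric series. The last variance is at most $CE_{B(z,9)}(f)$, by connectedness and (1). Hence
$$\operatorname{Var}_{B(x,r)}f\le Cr^\beta E_{B(x,(K+15)r)}(f),$$
which is (PI). ∎

## Appendix H: Proofs of Theorems 10 and 11

**Theorem 10.** Subtract the midpoint of the range of $f$ and apply (H). This gives
$$\operatorname{osc}P(t,s)f\le C(\Delta/L)^\alpha\operatorname{osc}f,$$
which proves the first claim. For the second, choose $x,y$ at distance $\Delta$ and put $f=\mathbf 1_{B(x,\Delta/2)}$. If $L\le c\Delta$, then (3) gives $|P(t,s)f(x)-1|\le1/8$ and $|P(t,s)f(y)|\le1/8$. ∎

**Theorem 11.** The HNRD equation gives $\frac d{dt}\log\|\mathbf Z\|_F=\tanh(\tau-\|\mathbf Z\|_F^2)$. Therefore $\widehat{\mathbf U}=\mathbf U/\|\mathbf Z\|_F$ satisfies
$$\widehat{\mathbf U}(t)=\exp\Big(\int_s^tR_\theta\Big)P(t,s)\widehat{\mathbf U}(s),$$
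where $P$ is the continuous-time propagator for the attention along the trajectory.

Put $M(t)=\max_v\|\widehat{\mathbf U}_v(t)\|_2$. Suppose that $b(t)\ge b_0>0$ for all large $t$. Applying (H) to every unit projection of the features gives, for large $s$,
$$b_0M(s+T)\le CT^{-\alpha/\beta}\exp\Big(\int_s^{s+T}R_\theta\Big)M(s).$$
For $T=(eC/b_0)^{\beta/\alpha}$, this becomes
$$\int_s^{s+T}R_\theta\ge1+\log M(s+T)-\log M(s).$$
The function $M$ is bounded above and away from zero, because $\|\mathbf D_v^{1/2}\widehat{\mathbf U}\|_F=1$. Summing over consecutive intervals gives $\liminf_{t\to\infty}t^{-1}\int_0^tR_\theta\ge1/T$. Letting $b_0$ increase to $\liminf b(t)$ completes the proof. ∎
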